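# Supermartingales Can Outgrow Martingales in Testing Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeability can be tested on-line by gambling against it. The gambler's capital is an exchangeability martingale if the bets are fair, and an exchangeability supermartingale if they may be unfavourable. We show that on infinite Borel example spaces fairness can be very costly, and we find its exact worst-case cost for sustained growth. Whenever a supermartingale sustains exponential growth at rate $R$, a suitable randomised martingale sustains rate $R-1+e^{-R}$. There is a data source on which a deterministic supermartingale sustains rate $R$ and no randomised martingale sustains a rate above $R-1+e^{-R}$. On uncountable Borel spaces we solve the same problem for every concave growth law of the log capital; for example, capital $n^a$ turns into $n^{a/2+o(1)}$. These losses are exhibited along a sequence of trials. A second example, with stretched-exponential growth, shows that a smaller loss can be permanent: for any $\kappa\in(1,9)$, every martingale eventually stays below the $\kappa$th root of one deterministic supermartingale.

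## Contents

1. Introduction
2. Problem
3. Shuffled Data and the Birthday Supermartingale
4. Outgrowing All Martingales
5. Tracking a Supermartingale
6. Permanent Loss

## 1 Introduction

Most guarantees in machine learning assume exchangeable data, so it matters how quickly we can discover that this assumption is false. Vovk, Nouretdinov and Gammerman [15] proposed monitoring it by betting, and introduced both exchangeability martingales and exchangeability supermartingales. The latter look like a concession: each deterministic process constructed in [15] is bounded above by its randomised martingale counterpart. For a simple null hypothesis this is the general picture, since Doob's decomposition places a martingale above every supermartingale (see [8] for composite hypotheses). In this paper we show that, for exchangeability on an infinite space, a deterministic supermartingale can grow much faster than all randomised martingales, and we determine how much faster.

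The closest earlier results compare exchangeability with randomness (the assumption that the examples are independent and identically distributed). For infinite sequences the two hypotheses have the same critical regions [13]. For $N$ binary examples their upper probabilities differ by a factor of at most $1.5\sqrt N$ [11], and on large spaces the difference can be exponential in $N$ [12, 14]. It is classical that exact tests of randomness are permutation tests [6], and bets that are exactly fair under a composite hypothesis are studied in [16]. These results do not say what a single process can achieve on an infinite data stream. Optimal growth rates are found in [7], but for independent and identically distributed alternatives.

The problem is stated in §2. In §3 we describe a supermartingale that profits from a randomly shuffled data set, which no martingale can be expected to do. In §4 we use it to construct data on which all martingales grow slowly (Theorem 1), and in §5 we show that this construction is optimal (Theorem 2). In particular, on an infinite space a small exponential growth rate $R$ becomes about $R^2/2$ in the worst case. In §6 we give labelled data on which all martingales lose almost eight ninths of the log capital at every sufficiently late trial (Theorem 3). The longer proofs are in the Appendix.

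## 2 Problem

The examples $z_1,z_2,\dots$ belong to a standard Borel space $\mathbf Z$. We also have random numbers $\theta_1,\theta_2,\dots$, drawn from the uniform distribution $U$ on $[0,1]$ independently of each other and of the examples.

A *test supermartingale* is a sequence of non-negative measurable functions $S_n=S_n(z_1,\theta_1,\dots,z_n,\theta_n)$ with $S_0=1$ such that
$$
\mathbb E(S_{n+1}\mid S_1,\dots,S_n)\le S_n \tag{1}
$$
under $Q\times U^\infty$, for every exchangeable distribution $Q$ on $\mathbf Z^\infty$. It is a *test martingale* if (1) is always an equality, and it is *deterministic* if it does not depend on the random numbers. Condition (1) says that $S_{n+1}-S_n$ has a non-positive integral over each event in $\sigma(S_1,\dots,S_n)$. This is linear in $Q$, so by de Finetti's theorem it suffices to check it for the power distributions $P^\infty$.

**Remark** As in [15], we condition only on the past values of the process; conditioning on the examples would make the problem trivial [9, 15]. A martingale in any filtration is also a martingale in its own. Our bounds on test martingales therefore hold for all choices of filtration, strangeness measure and betting scheme.

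A *gauge* is an increasing, unbounded, concave function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. A process $X$ *sustains* a function $h$, on given examples and random numbers, if
$$
\liminf_{n\to\infty}\frac{\ln X_n}{h(n)}\ge1 .
$$
Our question is what a test martingale can be guaranteed to sustain when a test supermartingale sustains the gauge $h$.

## 3 Shuffled Data and the Birthday Supermartingale

For a function $F$ on $\mathbf Z^N$, let $\bar F(z)$ be the average of $F(\pi z)$ over the $N!$ permutations $\pi$ of the coordinates. For $0\le n\le N$, set
$$
\Delta(n,N):=-\sum_{i=0}^{n-1}\ln\Bigl(1-\frac iN\Bigr)\ \ge\ \frac{n(n-1)}{2N}. \tag{2}
$$
Thus $e^{-\Delta(n,N)}$ is the probability that $n$ independent uniform draws from $N$ objects are distinct.

The first part of the following lemma goes back to Halmos [3]. The second is the usual comparison of sampling with and without replacement (cf. [1]).

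**Lemma 1** *Let $F:\mathbf Z^N\to[0,\infty]$ be measurable.*

1. *If $\int F\,dP^N=1$ for all $P$, then $\bar F\equiv1$.*
2. *If $\int F\,dP^N\le1$ for all $P$ and $F$ depends only on the first $n$ coordinates, then $\bar F\le e^{\Delta(n,N)}$.*

**Corollary 1** *Let $M$ be a test martingale and $Q'$ a permutation-invariant distribution on $\mathbf Z^N$. Under $Q'\times U^N$, we have $\mathbb EM_N=1$ and $\mathbb P\{\max_{n\le N}M_n\ge C\}\le1/C$ for all $C>0$.*

The point is that $Q'$ need not extend to an exchangeable distribution on $\mathbf Z^\infty$. A gambler who is fair under the null hypothesis is forced to be fair under these further distributions too.

Our supermartingales will stake their whole capital on every bet.

**Lemma 2** *Let $\mathbf Z^\infty=B_0\supseteq B_1\supseteq\cdots$ be events, $B_n$ depending only on $z_1,\dots,z_n$. Let $s_0=1$ and $s_n>0$. If $s_nP^\infty(B_n)$ is non-increasing in $n$ for every $P$, then $S_n:=s_n\mathbb I_{B_n}$ is a deterministic test supermartingale.*

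**Proof** The event $B_n$, if non-empty, is an atom of $\sigma(S_1,\dots,S_n)$, and on it (1) is the assumed inequality. Outside it $S_n=S_{n+1}=0$. ∎

The next lemma is a form of Newton's inequalities [4].

**Lemma 3** *Let $V$ be a set of $N$ points. Let $b_j$ be the probability that $j$ independent draws from some distribution are distinct elements of $V$. Then $b_{j+1}\le(1-j/N)b_j$ for $0\le j<N$. Equivalently, $b_je^{\Delta(j,N)}$ is non-increasing in $j$.*

Fix $V\subseteq\mathbf Z$ of size $N$. The *birthday supermartingale* equals $e^{\Delta(n,N)}$ at trial $n\le N$ if $z_1,\dots,z_n$ are distinct elements of $V$, and equals 0 otherwise. It stays constant after trial $N$. By Lemmas 2 and 3 it is a test supermartingale.

For illustration take $N=9298$, the size of the data set used in [15], and present the elements of $V$ in random order. By (2), the birthday supermartingale exceeds $10^{18}$ at trial 879. By Corollary 1, any test martingale reaches 100 during the 9298 trials with probability at most 1%, even if it too is designed with knowledge of $V$.

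## 4 Outgrowing All Martingales

For a gauge $h$, define
$$
h^*(N):=\max_{n\in\{0,\dots,N\}}\bigl(h(n)-\Delta(n,N)\bigr). \tag{3}
$$
Then $0\le h^*(N)\le h(1)N$. Also $h^*(N)\to\infty$, since $\Delta(n,N)\to0$ for each fixed $n$. The main special cases are as follows.

| $h(n)$ | $h^*(N)$, up to a factor $1+o(1)$ |
|---|---|
| $Rn$ | $(R-1+e^{-R})N$ |
| $n^\alpha$, $0<\alpha<1$ | $(1-\alpha/2)(\alpha N)^{\alpha/(2-\alpha)}$ |
| $a\ln(1+n)$ | $(a/2)\ln N$ |

In the first row, $h^*(N)=\sum_{i<N}(R+\ln(1-i/N))^+$, which is asymptotic to $N\int_0^1(R+\ln u)^+du$. In the other two rows, (2) forces the maximising $n$ to be $o(N)$. In that range $\Delta(n,N)\sim n^2/(2N)$ as $n\to\infty$, and it remains to maximise $h(n)-n^2/(2N)$.

**Theorem 1** *Let $h$ be a gauge. Suppose that $\mathbf Z$ is uncountable, or that $\mathbf Z$ is infinite and $h(n)/\ln n\to\infty$. There exist a distribution $Q$ on $\mathbf Z^\infty$, a deterministic test supermartingale $S$, a constant $c>0$ and trials $T_1<T_2<\cdots$ with the following properties.*

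1. *$Q$-almost surely, $S_n\ge c\,e^{h(n)}$ for all $n$.*
2. *Every test martingale $M$ satisfies, $Q\times U^\infty$-almost surely,*
$$
\limsup_{k\to\infty}\frac{\ln\max_{n\le T_k}M_n}{h^*(T_k)}\le1 .
$$

The second statement concerns the running maximum. It therefore limits the best significance level attained up to trial $T_k$, and not only the capital held at that trial.

The construction proceeds in stages, stage $k$ consisting of trials $T_{k-1}+1,\dots,T_k$, where $T_0:=0$. In each stage the data are sampled without replacement, and the first $m_k$ values arrive in increasing order. The increasing run provides evidence that is also available to martingales. It keeps $S$ above its target until the birthday bets become profitable.

Formally, an uncountable $\mathbf Z$ is Borel isomorphic to $\mathbb N^{\mathbb N}$, so we may write $z_n=(z_n^1,z_n^2,\dots)$. Let $m_k$ be the least positive integer with
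$$
\ln m_k!\ge h^*(T_k). \tag{4}
$$
Under $Q$ the coordinate sequences $(z_n^k)_{n\ge1}$, $k=1,2,\dots$, are independent, and the $k$th of them is generated as follows:

- its first $T_k$ terms are a uniformly random ordering of $\{1,\dots,T_k\}$, conditioned on being increasing in positions $T_{k-1}+1,\dots,T_{k-1}+m_k$;
- its later terms are drawn independently and uniformly from $\{1,\dots,T_k\}$.

For a trial $n=T_{k-1}+j$ of stage $k$, let $B_n$ be the event that $B_{T_{k-1}}$ occurs, that $z^k_{T_{k-1}+1},\dots,z^k_n$ are distinct elements of $\{1,\dots,T_k\}$, and that the first $\min(j,m_k)$ of them are increasing. Starting from $B_0:=\mathbf Z^\infty$ and $s_0:=1$, set
$$
s_n:=s_{T_{k-1}}\cdot\min(j,m_k)!\cdot e^{\Delta(j,T_k)},\qquad S_n:=s_n\mathbb I_{B_n}. \tag{5}
$$
The choice of $T_k$ and the version for countable $\mathbf Z$ are given in the Appendix.

## 5 Tracking a Supermartingale

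No example can be worse than that of Theorem 1.

**Theorem 2** *For every gauge $h$ and every test supermartingale $S$ there is a test martingale $M$ with the following property. For every data sequence and almost all random numbers, if $S$ sustains $h$, then $M$ sustains $h^*$.*

Thus, under the assumptions of Theorem 1, the answer to the question of §2 is exactly $h^*$. To give an idea of the scale, the best result in [15], $4.71\times10^{18}$ after 9298 trials, corresponds to $R\approx0.0046$. For this $R$ the rate $R-1+e^{-R}$ is about 430 times smaller. This is a worst-case figure and says nothing about that particular data set.

To prove Theorem 2, we let the martingale at trial $N$ look back to the trial $n$ that attains the maximum in (3). By Lemma 1, the evidence collected by then remains valid for shuffled data once it is divided by $e^{\Delta(n,N)}$. The next lemma converts a sequence of such pieces of evidence, which may use the same examples, into fair bets.

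**Lemma 4** *Let $1\le N_1<N_2<\cdots$, and let $F_k:\mathbf Z^{N_k}\to[0,\infty)$ be measurable with $\bar F_k\le1$. There are a test martingale $M$ and random positive integers $L_k$ such that, for every data sequence and almost all random numbers,*
$$
2^{L_k}\ge F_k(z_1,\dots,z_{N_k}),\qquad M_N\ge2^{L_k}(L_k+1)^{-2k} \tag{6}
$$
*for all $k$ and all $N_k\le N<N_{k+1}$.*

Its proof adapts the randomised p-values of [15]. We rank whole orderings instead of single examples, and we condition on the outcomes of the earlier bets. No claim of computational efficiency is made.

**Remark** If $\mathbf Z$ is finite and $h(n)/\ln n\to\infty$, Theorem 2 holds with $h$ in place of $h^*$ (see the end of its proof). For such gauges, Theorem 1 really needs an infinite space.

## 6 Permanent Loss

Theorem 1 leaves open whether martingales can catch up between the trials $T_k$. We now give data on which they never do.

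**Theorem 3** *Let $\mathbf Z$ be infinite, $0<\beta<1$, and*
$$
1<\kappa<\Bigl(\frac{2+\beta}{2-\beta}\Bigr)^2 .
$$
*There exist $\rho>0$, a distribution $Q$ on $\mathbf Z^\infty$ and a deterministic test supermartingale $S$ such that, for every test martingale $M$, $Q\times U^\infty$-almost surely*
$$
\lim_{n\to\infty}\frac{\ln S_n}{n^\beta}=\rho,\qquad \limsup_{n\to\infty}\frac{\ln M_n}{n^\beta}<\frac\rho\kappa .
$$

In particular, $M_n\le S_n^{1/\kappa}$ from some trial on. Every $\kappa\in(1,9)$ is covered by taking $\beta$ close to 1.

We use examples $z_n=(x_n,y_n)$ consisting of an object $x_n\in\mathbb N$ and a label $y_n\in\{-1,1\}$. The objects are independent and follow the Zipf law $\mathbb P\{x_n=j\}=c_\beta j^{-1/\beta}$, where $c_\beta$ is the normalising constant. Each $j\in\mathbb N$ has its own label sequence, independent of the objects and of the other label sequences, and the successive occurrences of $j$ receive its successive terms.

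The first $t$ terms of a label sequence have density
$$
q_t(y_1,\dots,y_t):=1-\epsilon\sum_{1\le s<u\le\min(t,L)}u^{\beta/2-1}y_sy_u \tag{7}
$$
with respect to the uniform distribution on $\{-1,1\}^t$. Here $L$ is a large integer, and $\epsilon>0$ is small enough to ensure $1/2\le q_t\le3/2$ for all $t$. These densities are consistent, since averaging $q_t$ over $y_t$ gives $q_{t-1}$. Call the resulting distribution of the data $Q_0$.

Labels of the same object are negatively correlated under $Q_0$, which no power distribution can imitate. Much of the resulting evidence lies in the unusually even split of each object's labels between $-1$ and $1$. This part survives shuffling, so martingales cannot use it. Its share can be made to approach $8\beta/(2+\beta)^2$. The distribution $Q$ of Theorem 3 is $Q_0$ conditioned on an event whose probability can be made arbitrarily close to 1.

**Remark** The coefficients in (7) are modelled on the nearly extremal sequences in Hardy's inequality [4]. Unlike the function $h^*$ in Theorem 1, the constant in Theorem 3 is not claimed to be optimal.

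## Appendix

We rely on three known facts.

**A.** If $\xi_k\ge0$ have finite means, then almost surely $\xi_k\le k^2\,\mathbb E\xi_k$ for all large $k$. (This follows from Markov's inequality and the Borel–Cantelli lemma.)

**B.** Let $\xi$ be a real random variable with finitely many values and distribution $\nu$, and let $\theta\sim U$ be independent of it. Then $\nu((\xi,\infty))+\theta\,\nu(\{\xi\})$ is distributed as $U$.

**C.** For the Zipf law of §6, let $K_n$ be the number of distinct objects among $x_1,\dots,x_n$, and let $K_{n,t}$ be the number that occur exactly $t$ times. Almost surely, for all $t\ge1$,
$$
\frac{K_{n,t}}{n^\beta}\to v_t:=c_\beta^{\,\beta}\,\frac{\beta\,\Gamma(t-\beta)}{t!},\qquad \frac{K_n}{n^\beta}\to c_\beta^{\,\beta}\,\Gamma(1-\beta)=\sum_{t\ge1}v_t .
$$
This is Karlin's strong law [2, 5]. By Scheffé's lemma it implies $n^{-\beta}\sum_tK_{n,t}\,\phi(t)\to\sum_tv_t\,\phi(t)$ for every bounded $\phi$.

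### Proofs of Lemma 1, Corollary 1 and Lemma 3

For Lemma 1, fix $z=(z_1,\dots,z_N)$ and take $P$ proportional to $\sum_it_i\delta_{z_i}$, with all $t_i>0$. The assumption of part 1 gives
$$
\sum_{i_1,\dots,i_N}F(z_{i_1},\dots,z_{i_N})\,t_{i_1}\cdots t_{i_N}=(t_1+\dots+t_N)^N .
$$
Comparing the coefficients of $t_1\cdots t_N$ yields $N!\,\bar F(z)=N!$. For part 2, take all $t_i$ equal and keep only the outcomes in which the first $n$ indices are distinct. This yields $e^{-\Delta(n,N)}\bar F(z)\le1$. ∎

For Corollary 1, let $\tau\le N$ be a stopping time in the filtration of $M$, and let $F(z)$ be the mean of $M_\tau$ over the random numbers. By optional stopping, $\int F\,dP^N=1$ for all $P$. Hence $\int F\,dQ'=\int\bar F\,dQ'=1$. The first claim is the case $\tau=N$. For the second, stop as soon as $M$ reaches $C$ (or at trial $N$) and apply Markov's inequality. ∎

For Lemma 3, let $p_v$ be the probability of drawing $v\in V$. Let $r_v$ be the probability that the first $j$ draws are distinct elements of $V$ and include $v$. Then
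$$
\sum_vr_v=jb_j,\qquad b_{j+1}=\sum_vp_v(b_j-r_v).
$$
If $p_u\ge p_v$, then $r_u\ge r_v$. Indeed, replacing $v$ by $u$ maps the outcomes containing $v$ but not $u$ bijectively to those containing $u$ but not $v$, and does not decrease their probabilities. So $p_v$ and $b_j-r_v$ are oppositely ordered, and Chebyshev's sum inequality gives
$$
b_{j+1}\le\frac1N\Bigl(\sum_vp_v\Bigr)(N-j)b_j\le\Bigl(1-\frac jN\Bigr)b_j .\qquad∎
$$

### Proof of Theorem 1

The idea is that, up to trial $T_k$, the distribution $Q$ has a density of little more than $m_k!$ with respect to a permutation-invariant distribution. Suppose first that $\mathbf Z$ is uncountable.

*Choice of the stages.* Given $T_1,\dots,T_{k-1}$, put $W_k:=\prod_{i<k}e^{T_i}m_i!$. As $T_k\to\infty$, definition (4) gives $m_k\to\infty$ and $\ln m_k!\sim h^*(T_k)$. It also gives $m_k=o(T_k)$, because $h^*(T_k)\le h(1)T_k$. We can therefore choose $T_k$ so large that
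$$
T_{k-1}+m_k\le T_k,\qquad \ln(k^2\,W_k\,m_k!)\le(1+1/k)\,h^*(T_k). \tag{8}
$$

*Validity of $S$.* Fix $P$. Let $b_j$ be as in Lemma 3, for $V=\{1,\dots,T_k\}$ and the distribution of the $k$th coordinate under $P$. Under $P^\infty$ different stages are independent, and all relative orders of distinct draws are equally likely. So, for $n=T_{k-1}+j$ with $0\le j\le T_k-T_{k-1}$,
$$
P^\infty(B_n)=P^\infty(B_{T_{k-1}})\,\frac{b_j}{\min(j,m_k)!}.
$$
By (5),
$$
s_nP^\infty(B_n)=s_{T_{k-1}}P^\infty(B_{T_{k-1}})\,b_je^{\Delta(j,T_k)} .
$$
This is non-increasing in $j$ by Lemma 3, so Lemma 2 applies.

*Growth of $S$.* Under $Q$ all the events $B_n$ occur almost surely. Consider the increase of $\ln s_n$ over the first $j$ trials of stage $k$. If $j\ge m_k$, then by (4) and (3) it is
$$
\ln m_k!+\Delta(j,T_k)\ge h^*(T_k)+\Delta(j,T_k)\ge h(j).
$$
By (8), this case includes every completed stage. If $j<m_k$, the increase is at least $\ln j!\ge h(j)-C$, where $C:=\sup_{j\ge0}(h(j)-\ln j!)<\infty$. A gauge is subadditive, so summing over the stages gives $\ln s_n\ge h(n)-C$. This is part 1.

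*Growth of martingales.* Fix $k$ and define a permutation-invariant distribution $Q'$ on $\mathbf Z^{T_k}$ with independent coordinate sequences. For $i<k$, the $i$th of them is sampled from $\{1,\dots,T_i\}$ with replacement. For $i\ge k$, it is sampled from $\{1,\dots,T_i\}$ without replacement. We compare the first $T_k$ terms of the $i$th coordinate sequence under $Q$ and under $Q'$.

- For $i<k$, the density is at most $T_i^{T_i}m_i!/T_i!\le e^{T_i}m_i!$.
- For $i=k$, the density is at most $m_k!$.
- For $i>k$, the two distributions coincide. The conditioning concerns only the relative order of terms after position $T_{i-1}\ge T_k$, and this order is independent of the earlier terms.

So the distribution of $(z_1,\dots,z_{T_k})$ under $Q$ is at most $W_k\,m_k!\,Q'$. Corollary 1 gives
$$
(Q\times U^\infty)\Bigl\{\max_{n\le T_k}M_n\ge k^2\,W_k\,m_k!\Bigr\}\le k^{-2}.
$$
Part 2 follows from (8) and the Borel–Cantelli lemma.

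*Countable spaces.* Now let $\mathbf Z=\mathbb N$ and $h(n)/\ln n\to\infty$. Let the stages be independent under $Q$. The examples of stage $k$ are the numbers $T_{k-1}+1,\dots,T_k$ in uniformly random order, conditioned on the first $m_k$ being increasing. Define $S$ by (5), with $z_n$ in place of $z_n^k$ in the definition of $B_n$. The proofs of its validity and growth are unchanged.

Let $Q'$ be uniform on the orderings of $\{1,\dots,T_k\}$. The density of the first $T_k$ examples with respect to $Q'$ is at most
$$
\frac{T_k!\;m_k!}{(T_k-T_{k-1})!}\le T_k^{T_{k-1}}m_k! .
$$
So we take $W_k:=T_k^{T_{k-1}}$. Since $h^*(N)\ge h(\lfloor\sqrt N\rfloor)-O(1)$, we have $h^*(N)/\ln N\to\infty$, and (8) can still be met. The rest is as before. ∎

### Proof of Lemma 4

We construct positive integers $D_1,D_2,\dots$, where $D_k$ is a measurable function of $z_1,\dots,z_{N_k}$ and $\theta_{N_1},\dots,\theta_{N_k}$. We maintain the following property.

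$(*)$ If $(z_1,\dots,z_{N_k})$ is a uniformly random permutation of any fixed list, then $D_1,\dots,D_k$ are independent and $\mathbb P\{D_i=j\}=2^{-j}$ for $j\ge1$.

Set $L_k:=D_1+\dots+D_k$ and $L_0:=0$.

Suppose $D_1,\dots,D_{k-1}$ have been constructed. For $z\in\mathbf Z^{N_k}$, let $r(d\mid z)$ be the probability, over the random numbers, that $(D_1,\dots,D_{k-1})=d$ on the data $z$. (For $k=1$ it is 1.) Write $|d|$ for the sum of the entries of $d$. An initial segment of a randomly permuted list is a mixture of randomly permuted lists. So, by $(*)$ for $k-1$, the weights
$$
w(\pi):=\frac{2^{|d|}\,r(d\mid\pi z)}{N_k!}
$$
sum to 1 over the permutations $\pi$ of $\{1,\dots,N_k\}$. With $z$ and $d$ equal to their observed values, put
$$
p_k:=\sum_{\pi:\,F_k(\pi z)>F_k(z)}w(\pi)+\theta_{N_k}\sum_{\pi:\,F_k(\pi z)=F_k(z)}w(\pi).
$$
Define $D_k$ by $2^{-D_k}<p_k\le2^{1-D_k}$, and set $D_k:=1$ if $p_k=0$.

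Let $z$ be a random permutation of a fixed list. The measure $\sum_\pi w(\pi)\delta_{\pi z}$ does not depend on the order of $z$, and by Bayes's formula it is the conditional distribution of $z$ given $d$. The number $\theta_{N_k}$ is independent of $(z,d)$. By fact B, $p_k$ is uniform given $d$, which proves $(*)$ for $k$.

It follows from $(*)$ that, under every exchangeable distribution, the $D_k$ are independent with $\mathbb P\{D_k=j\}=2^{-j}$. Since $\sum_{j\ge1}1/(j(j+1))=1$, the process
$$
M_N:=\prod_{i:\,N_i\le N}\frac{2^{D_i}}{D_i(D_i+1)}
$$
is a test martingale. It satisfies the second inequality in (6) because $D_i\le L_k$ for $i\le k$.

Finally, fix the data. Almost surely the observed $d$ has $r(d\mid z)>0$ and $\theta_{N_k}>0$, so $p_k>0$. Using $r\le1$, we obtain
$$
2^{-D_k}F_k(z)\le p_kF_k(z)\le\sum_\pi w(\pi)F_k(\pi z)\le2^{L_{k-1}}\bar F_k(z)\le2^{L_{k-1}} .
$$
This is the first inequality in (6). ∎

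### Proof of Theorem 2

We first show that, if $n$ attains the maximum in (3), then
$$
h(n)\le6h^*(N). \tag{9}
$$
Put $n':=\lceil n/2\rceil$ and $\phi(i):=-\ln(1-i/N)$. The function $\phi$ is increasing and convex with $\phi(0)=0$, so $\phi(2i-1)+\phi(2i)\ge3\phi(i)$. Summing over $1\le i\le n'-1$ gives $\Delta(n,N)\ge3\Delta(n',N)$. Also $\Delta(n,N)\le h(n)$ because $h^*(N)\ge0$, and $h(n')\ge h(n)/2$ by concavity. Hence
$$
h^*(N)\ge h(n')-\Delta(n',N)\ge h(n)/2-h(n)/3,
$$
which is (9).

Set $N_0:=0$, and let $N_k$ be the least $N>N_{k-1}$ with $h^*(N)\ge k^2$. Then
$$
h^*(N)\le(1+1/k)^2\,h^*(N_k)\qquad\text{for }N_k\le N<N_{k+1}. \tag{10}
$$
Let $n_k$ attain the maximum in (3) for $N=N_k$. Since $h(n_k)\ge k^2$, we have $n_k\to\infty$.

Let $E_n(z_1,\dots,z_n)$ be the mean of $S_n$ over the random numbers, so that $\int E_n\,dP^n\le1$ for all $P$. By Lemma 1, the function $F_k:=E_{n_k}e^{-\Delta(n_k,N_k)}$ on $\mathbf Z^{N_k}$ satisfies $\bar F_k\le1$. Let $M$ be the martingale given by Lemma 4.

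Fix the data. By fact A, almost surely $S_{n_k}\le k^2E_{n_k}$ for all large $k$. If $S$ sustains $h$, it follows from (9) and $h^*(N_k)\ge k^2$ that
$$
\ln F_k\ge(1-o(1))h(n_k)-\Delta(n_k,N_k)-2\ln k=(1-o(1))\,h^*(N_k).
$$
By (6), $L_k\ln2\ge(1-o(1))h^*(N_k)$. In particular $k=O(\sqrt{L_k})$, and so $2k\ln(L_k+1)=o(L_k)$. Now (6) and (10) give, for $N_k\le N<N_{k+1}$,
$$
\ln M_N\ge(1-o(1))L_k\ln2\ge(1-o(1))\,h^*(N).\qquad∎
$$

For the remark in §5, suppose $\mathbf Z$ is finite. When $P$ is the empirical distribution of $z\in\mathbf Z^N$, the bag of $z$ is the most probable of at most $(N+1)^{|\mathbf Z|}$ bags under $P^N$. Hence $\bar E_N\le(N+1)^{|\mathbf Z|}$. Repeat the argument with $h$ in place of $h^*$, with $n_k:=N_k$, and with $F_k:=E_{N_k}(N_k+1)^{-|\mathbf Z|}$. The last factor is negligible when $h(n)/\ln n\to\infty$.

### Proof of Theorem 3

We compute the growth of two likelihood ratios, bound all martingales by their quotient, and then build a supermartingale that nearly matches the first of them. We may assume $\mathbf Z=\mathbb N\times\{-1,1\}$: in a larger space, identify a countable subset with this one and let $S$ treat every other example as $(1,1)$.

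*Two likelihood ratios.* Let $P_0$ be the product of the Zipf law and the uniform distribution on $\{-1,1\}$. Let $y(j,n)$ be the sequence of labels received by object $j$ in the first $n$ trials, and let $t(j,n)$ be its length. Put
$$
\Lambda_n:=\prod_jq_{t(j,n)}\bigl(y(j,n)\bigr),\qquad \Lambda'_n:=\prod_j\bar q_{t(j,n)}\bigl(y(j,n)\bigr),
$$
where the products are over the objects seen so far. With respect to $P_0^n$, the function $\Lambda_n$ is the density of the first $n$ examples under $Q_0$, and $\Lambda'_n$ is the density of a permutation-invariant distribution.

Integrating over the uniform distribution on $\{-1,1\}^t$, define
$$
g(t):=\int q_t\ln q_t,\qquad g'(t):=\int q_t\ln\bar q_t=\int\bar q_t\ln\bar q_t\ \ge0 .
$$
The second equality holds because $\bar q_t$ is symmetric. Under $Q_0$, given the objects, each of $\ln\Lambda_n$ and $\ln\Lambda'_n$ is a sum of $K_n$ independent terms bounded by $\ln2$ in absolute value. Their conditional means are $\sum_tK_{n,t}\,g(t)$ and $\sum_tK_{n,t}\,g'(t)$. By Hoeffding's inequality, a deviation from the mean exceeding $K_n^{2/3}$ has conditional probability at most $2\exp(-K_n^{1/3})$. By fact C these bounds are summable, and so, $Q_0$-almost surely,
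$$
\frac{\ln\Lambda_n}{n^\beta}\to A:=\sum_tv_t\,g(t),\qquad \frac{\ln\Lambda'_n}{n^\beta}\to A':=\sum_tv_t\,g'(t). \tag{11}
$$

*Choice of $L$ and $\epsilon$.* The products $y_sy_u$ are orthonormal, and symmetrising $q_t$ replaces their coefficients by the average coefficient. So, for fixed $L$ and $2\le t\le L$, Taylor's formula gives
$$
g(t)=\tfrac12\epsilon^2\gamma(t)+O(\epsilon^3),\qquad g'(t)=\tfrac12\epsilon^2\gamma'(t)+O(\epsilon^3)\qquad(\epsilon\to0),
$$
where, as $t\to\infty$,
$$
\gamma(t):=\sum_{u\le t}(u-1)u^{\beta-2}\sim\frac{t^\beta}\beta,\qquad
\gamma'(t):=\binom t2^{-1}\Bigl(\sum_{u\le t}(u-1)u^{\beta/2-1}\Bigr)^2\sim\frac{8t^\beta}{(2+\beta)^2}.
$$
Moreover $g(1)=g'(1)=0$, and for $t>L$ we have $g(t)=g(L)$ and $g'(t)\ge0$. Therefore
$$
\liminf_{\epsilon\to0}\frac{A'}A\ge\frac{\sum_{t=2}^Lv_t\gamma'(t)}{\sum_{t=2}^Lv_t\gamma(t)+\gamma(L)\sum_{t>L}v_t}.
$$
Now $v_t$ is asymptotic to a constant multiple of $t^{-1-\beta}$. As $L\to\infty$, the two sums over $t\le L$ are thus asymptotic to multiples of $\ln L$, while the last term of the denominator stays bounded. The right-hand side tends to
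$$
\frac{8\beta}{(2+\beta)^2}=1-\Bigl(\frac{2-\beta}{2+\beta}\Bigr)^2>1-\frac1\kappa .
$$
We can therefore fix $L$, then $\epsilon$, and then $\rho>0$ so that
$$
\kappa(A-A')<\rho<A. \tag{12}
$$

*Martingales.* Let $M$ be a test martingale. Under $Q_0\times U^\infty$, the mean of $M_n\Lambda'_n/\Lambda_n$ equals the mean of $M_n$ when the examples have density $\Lambda'_n$. This is 1 by Corollary 1. Fact A, (11) and (12) give, almost surely,
$$
\limsup_{n\to\infty}\frac{\ln M_n}{n^\beta}\le A-A'<\frac\rho\kappa . \tag{13}
$$

*The supermartingale.* Fix any $P$. Under $P^\infty$, given all the objects, the labels are independent, and those of object $j$ have a common mean $\mu_j$. In (7) each product $y_sy_u$ then has mean $\mu_j^2\ge0$. So the factors of $\Lambda_n$ are conditionally independent with means at most 1, and
$$
\mathbb E(\Lambda_n\mid x_1,x_2,\dots)\le1. \tag{14}
$$

This bounds from above the probability that $\Lambda_n$ is large. To apply Lemma 2 we also need a lower bound on the probability of survival. We obtain it by allowing survival through a run of luck, generated from the data by von Neumann's device [10].

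Call a pair $(x_{2i-1},x_{2i})$ *split* if its members differ, and *ascending* if $x_{2i-1}<x_{2i}$. Under $P^\infty$, given which pairs are split, the split pairs are ascending independently with probability $1/2$.

Put $N_k:=\lceil(k^2\ln2/\rho)^{1/\beta}\rceil$. Take $k_0\ge1$ so large that $N_k$ is strictly increasing for $k\ge k_0$. For such $k$, define three events:

- $G_k$: for each $l=k_0,\dots,k$, at least $l^2$ split pairs have been observed by trial $N_l$;
- $H_k$: there are at least $k^2$ split pairs, and the first $k^2$ of them are ascending;
- $C_k:=G_k\cap\bigcap_{l=k_0}^k\bigl(\{\Lambda_{N_l}\ge2^{l^2}\}\cup H_l\bigr)$.

All three sequences of events are decreasing, and $C_k$ depends only on the first $N_k$ examples. We have
$$
G_k\cap H_k\ \subseteq\ C_k\ \subseteq\ (G_k\cap H_k)\cup\bigl(G_k\cap\{\Lambda_{N_k}\ge2^{k^2}\}\bigr).
$$
The event $G_k\cap H_k$ has probability exactly $2^{-k^2}P^\infty(G_k)$. Since $G_k$ depends only on the objects, (14) shows that $G_k\cap\{\Lambda_{N_k}\ge2^{k^2}\}$ has at most this probability. Hence
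$$
P^\infty(G_k)\le2^{k^2}P^\infty(C_k)\le2P^\infty(G_k).
$$
It follows that $2^{k_0^2-k_0}P^\infty(C_{k_0})\le1$ and
$$
2^{(k+1)^2-(k+1)}P^\infty(C_{k+1})\le2^{-k}P^\infty(G_{k+1})\le2^{-k}P^\infty(G_k)\le2^{k^2-k}P^\infty(C_k).
$$
Set $S_n:=1$ for $n<N_{k_0}$, and $S_n:=2^{k^2-k}\,\mathbb I_{C_k}$ for $N_k\le n<N_{k+1}$, $k\ge k_0$. By Lemma 2, $S$ is a deterministic test supermartingale. On the event $C_\infty:=\bigcap_kC_k$ we have $\ln S_n/n^\beta\to\rho$, because $k^2\ln2\sim\rho N_k^\beta$ and $N_{k+1}/N_k\to1$.

*The distribution $Q$.* Under $Q_0$, split pairs occur with positive frequency, while $l^2=o(N_l)$. Also $\rho<A$ and $2^{l^2}\le\exp(\rho N_l^\beta)$. So by (11), almost surely for all large $l$, there are at least $l^2$ split pairs by trial $N_l$ and $\Lambda_{N_l}\ge2^{l^2}$. Consequently $Q_0(C_\infty)\to1$ as $k_0\to\infty$.

Fix $k_0$ with $Q_0(C_\infty)>0$ and put $Q:=Q_0(\,\cdot\mid C_\infty)$. Then $\ln S_n/n^\beta\to\rho$ holds $Q$-almost surely. Since $Q$ is absolutely continuous with respect to $Q_0$, inequality (13) holds $Q\times U^\infty$-almost surely as well. ∎
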